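# Exact and Efficient Shear Measurement from Image Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the mean responses of any smooth image statistic to a rotation and to the two components of shear obey an exact linear relation, whose coefficients are the components of the distortion $\delta=2g/(1+|g|^2)$. The relation holds at every reduced shear $g$ and signal-to-noise ratio, for arbitrary isotropic galaxy populations observed with a known point-spread function and Gaussian noise. For an ellipticity, it amounts to replacing the usual response matrix by its cofactor matrix, which removes the non-linear bias of response calibration to all orders. No non-trivial relation with finite variance can be linear in $g$ itself. We then determine all unbiased estimating equations for the shear, and derive the Cramér–Rao lower bound for an unknown galaxy population. Finally, we construct a single estimator, using no prior, that attains this bound asymptotically at every shear.

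## 1 Introduction

Weak gravitational lensing measures the distribution of matter through the shear it imprints on galaxy images. Those images are blurred and noisy, and little is known about the unlensed galaxies except that they have no preferred direction. Ideally, a shear measurement would use this fact alone, make no approximation, and waste no information.

Tessore & Bridle (2018) posed the task as one of statistical parameter estimation. They reduced an image to three normal random variables whose means are the unweighted Stokes parameters, and found an exactly unbiased estimator of the ellipticity, and hence of the shear. However, their estimator has infinite variance, and it needs an isolated source with a known centroid. Ratios of averaged moments avoid the infinite variance (Zhang & Komatsu 2011), but lose their exactness once the moments are weighted.

Current methods instead measure the response of a statistic to a small additional shear. This can be done numerically, as in metacalibration (Huff & Mandelbaum 2017; Sheldon & Huff 2017; Sheldon et al. 2020), or analytically (Kaiser 2000; Li & Mandelbaum 2023). Noise can be removed from the response without bias (Li et al. 2024; Sheldon 2026; Li 2026). The shear then follows from the mean ellipticity $e$ and the mean response matrix $R$ through a truncated expansion,

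$$\mathrm E[e]=R\,g+O(|g|^3).\tag{1}$$

The remainder depends on the galaxies and on their blending. In simulations of cluster lensing, Zhou et al. (2026) find a multiplicative bias of $(0.845\pm0.277)\,g^2$. A cubic correction is known for ideally transforming shapes (Bernstein 2010), and the expansion can be avoided by fitting a trial shear to individual or stacked images (Bernstein & Jarvis 2002; Lewis 2009). Neither approach makes the calibration of a general statistic exact.

Results on optimality are also restricted. Bayesian methods need the galaxy population as a prior (Bernstein & Armstrong 2014). Symmetrisation approaches the bound for a fixed set of moments at weak shear (Zhang, Zhang & Luo 2017). The recent analysis of the image score by Lin, Li & Liu (2026) concerns a known population in the weak-shear limit. In statistics, efficient estimators are known for the shape of a noiselessly observed elliptical distribution (Hallin, Oja & Paindaveine 2006).

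In the following, we solve both problems. The natural parameter is the *distortion* of Schneider & Seitz (1995),

$$\delta=\frac{2g}{1+|g|^2},\qquad g=\frac{\delta}{1+\sqrt{1-|\delta|^2}},\tag{2}$$

where we treat $g$ and $\delta$ as real two-vectors in the open unit disc. For a shear along the first axis, the exact replacement for the usual estimate $\mathrm E[e_1]/R_{11}\approx g_1$ turns out to be

$$\frac{\mathrm E[e_1]}{R_{22}}=\frac{g_1}{1+g_1^2}.\tag{3}$$

The mean of one component must be divided by the response of the *other*.

Section 2 describes the data and the responses. In Section 3, we derive the exact relation, find all unbiased estimating equations, and obtain the lower bound on the variance. Section 4 constructs an estimator that attains the bound. We discuss the assumptions in Section 5 and conclude in Section 6.

## 2 Distribution of the Responses

### 2.1 Signal

A *scene* is a non-negative measure $I$ on the plane. It may contain one galaxy, a blend, or a whole sky. We write $\langle f,I\rangle=\int f\,\mathrm dI$. A matrix $A$ acts on a scene by moving the light at $x$ to $Ax$, so that $\langle f,AI\rangle=\langle f\circ A,I\rangle$.

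A *population* $G$ is the distribution of a random unlensed scene $I_s$, assumed invariant under rotations about the origin. We always assume that $\int(1+|x|)^{-\nu}\mathrm dI_s$ has finite moments of all orders for some $\nu$. This allows for a homogeneous and isotropic sky, in which any point can serve as the origin and no centroid is needed. We call a population *bounded* if the flux and the radius of the support of $I_s$ are bounded. The bounds may depend on $G$ and need not be known.

The generators of rotation and shear are

$$B_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad B_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad B_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The lensed scene is $I=A_gI_s$, with $A_g=1+g_1B_1+g_2B_2$. Changes of overall size and flux preserve isotropy, so magnification is absorbed into $G$.

The distribution of the lensed scene is invariant under the rotations of the source plane,

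$$\rho_t=A_g\,\mathrm e^{tB_0}A_g^{-1}=\mathrm e^{tB_g},\qquad B_g=A_gB_0A_g^{-1}.\tag{4}$$

Since $A_g$ is symmetric, $A_gB_0A_g=(\det A_g)B_0$, and hence $B_g=A_g^2B_0/\det A_g$. We have $\det A_g=1-|g|^2$ and $A_g^2=1+|g|^2+2g_1B_1+2g_2B_2$, as well as $B_1B_0=-B_2$ and $B_2B_0=B_1$. Therefore

$$B_g=\frac{1+|g|^2}{1-|g|^2}\,\bigl(B_0-\delta_1B_2+\delta_2B_1\bigr).\tag{5}$$

Up to a factor, the generator of the symmetry is linear in the distortion.

### 2.2 Noise

The data are linear measurements $D(f)$ of the deconvolved image, indexed by a linear space $\mathcal F$ of real Schwartz functions, the *filters*. Given the scene, the measurements are jointly normal, with

$$\mathrm E[D(f)\mid I]=\langle f,I\rangle,\qquad \operatorname{Cov}[D(f),D(f')\mid I]=C(f,f').\tag{6}$$

The covariance $C$ is known and does not depend on $I$. We require that $L_Bf=(Bx)\cdot\nabla f$ is a filter whenever $f$ is a filter and $B$ is traceless.

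The standard example is the *band model*. Let $\Omega=-\Omega$ be a non-empty open set of wave vectors at which the image is not aliased and the transfer function $\hat P$ of the point-spread function (PSF) and pixel does not vanish. The filters are the real functions with $\hat f\in C_c^\infty(\Omega)$, and

$$C(f,f')=\int_\Omega \hat f^*\hat f'\,N\,\mathrm dk.\tag{7}$$

Here $\mathrm dk=\mathrm d^2k/(2\pi)^2$, and $N$ is the noise power spectrum divided by $|\hat P|^2$. The transform of $L_Bf$ is $-(B^{\mathrm T}k)\cdot\nabla\hat f$, so it is again a filter. We assume that $N$ is even, positive and continuous on $\Omega$, and that

$$\int_\Omega \frac{\mathrm e^{a|k|}}{N(k)}\,\mathrm dk<\infty\quad\text{for some }a>0.\tag{8}$$

With white noise, this holds for band-limited, Gaussian, Kolmogorov and Moffat PSFs. Neither $\Omega$ nor $N$ has to be isotropic.

### 2.3 Responses

A *smooth statistic* is a function $\Phi=\phi(D(f_1),\dots,D(f_d))$, where $\phi$ is twice continuously differentiable, and $\phi$ and these derivatives grow at most polynomially. It may include smooth detection and selection weights. We define its *response* to a traceless matrix $B$ as

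$$\mathcal R_B\Phi=\sum_iD(L_Bf_i)\,\partial_i\phi-\sum_{i,j}C(L_Bf_i,f_j)\,\partial_i\partial_j\phi.\tag{9}$$

This is computed from the observed image alone, and it is linear in $B$. We abbreviate $\mathcal R_{B_a}$ to $\mathcal R_a$.

The second term removes the effect of the noise. Gaussian integration by parts (Stein 1981) gives

$$\mathrm E\bigl[(D(f)-\langle f,I\rangle)\,\partial_i\phi\mid I\bigr]=\sum_jC(f,f_j)\,\mathrm E[\partial_i\partial_j\phi\mid I].$$

Taking $f=L_Bf_i$ and summing over $i$, we find

$$\mathrm E[\mathcal R_B\Phi\mid I]=\sum_i\langle L_Bf_i,I\rangle\,\mathrm E[\partial_i\phi\mid I]=\frac{\mathrm d}{\mathrm dt}\,\mathrm E[\Phi\mid \mathrm e^{tB}I]\Big|_{t=0}.\tag{10}$$

The last step is the chain rule, since the transformation changes only the means in (6). Any other unbiased estimate of this derivative, such as one obtained by renoising, can replace (9) in Sections 3.1 and 3.2.

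## 3 Shear Estimation

### 3.1 The Exact Response Relation

We now set $B=B_g$ in (10) and average over the population. For $|t|\le1$, the derivative is bounded by a polynomial in $\int(1+|x|)^{-\nu}\mathrm dI$, so it commutes with the average. But $\rho_tI$ and $I$ have the same distribution, and the average does not depend on $t$. Hence $\mathrm E[\mathcal R_{B_g}\Phi]=0$. Inserting (5) gives our first result.

**Theorem 1.** *For every smooth statistic, every population and every shear,*

$$\mathrm E[\mathcal R_0\Phi]=\delta_1\,\mathrm E[\mathcal R_2\Phi]-\delta_2\,\mathrm E[\mathcal R_1\Phi].\tag{11}$$

Each statistic thus supplies three random variables, with finite moments of all orders, whose means are linearly related through the distortion.

These relations determine the shear. Consider the band model and a bounded population. Assume that the population is *non-trivial*, meaning that the mean lensed scene $\bar I$ is not a multiple of a point mass at the origin. We claim that the coefficients of $\delta$ in (11) then have rank two, already for the linear statistics $\Phi=D(f)$.

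If they did not, some non-zero combination $B'$ of $B_1$ and $B_2$ would satisfy $\langle L_{B'}f,\bar I\rangle=0$ for all filters, as $B_g$ does. On $\Omega$, the gradient of the Fourier transform of $\bar I$ would be orthogonal to both $B'^{\mathrm T}k$ and $B_g^{\mathrm T}k$. The two matrices are not proportional, because $\det B'<0<\det B_g$, so these vectors are independent for almost every $k$. The transform would be locally constant on $\Omega$, and hence constant by analyticity. This is the excluded case.

Two suitable statistics therefore suffice. Solving (11) with sample means over $n$ independent images gives an asymptotically normal estimate of $\delta$, centred on the true value, with errors of order $n^{-1/2}$.

### 3.2 Ellipticities and the Response Matrix

Suppose that $e=e_1+\mathrm ie_2$ has spin two after averaging over the noise,

$$\mathrm E[e\mid \mathrm e^{tB_0}I]=\mathrm e^{2\mathrm it}\,\mathrm E[e\mid I].\tag{12}$$

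This holds when $e$ is a spin-two function of the deconvolved image and the deconvolved noise is isotropic. By (10), we then have $\mathrm E[\mathcal R_0e_1]=-2\,\mathrm E[e_2]$ and $\mathrm E[\mathcal R_0e_2]=2\,\mathrm E[e_1]$. Let $R_{ab}=\mathrm E[\mathcal R_be_a]$ be the usual response matrix, measured on the lensed images. Theorem 1 becomes

$$\begin{pmatrix}\mathrm E[e_1]\\ \mathrm E[e_2]\end{pmatrix}=\begin{pmatrix}R_{22}&-R_{21}\\-R_{12}&R_{11}\end{pmatrix}\frac{g}{1+|g|^2}.\tag{13}$$

This is the exact form of the expansion (1), and it contains (3). It uses no higher derivatives with respect to shear. Around a cluster, for example, the tangential ellipticity should be divided by the response of the *cross* component. If (12) fails, because of an anisotropic PSF or a detection rule tied to the pixel axes, one measures $\mathcal R_0e$ and uses (11).

As an example, take a round Gaussian galaxy of unit flux and variance. An area-preserving shear along the first axis gives it the variances $a=1/b=(1+g_1)/(1-g_1)$. Let $e_1$ and $e_2$ be the moments $x_1^2-x_2^2$ and $2x_1x_2$ with weight $\mathrm e^{-|x|^2/2}$. With $d=(1+a)(1+b)$, Gaussian integration gives

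$$\mathrm E[e_1]=\frac{a-b}{d^{3/2}},\qquad R_{22}=\frac{2(a+b)}{d^{3/2}},\qquad R_{11}=R_{22}-\frac{3(a-b)^2}{d^{5/2}}.$$

The usual ratio is $\mathrm E[e_1]/R_{11}=g_1/(1-2g_1^2)$, which is 4.7 per cent too large at $g_1=0.15$. The ratio $\mathrm E[e_1]/R_{22}$ equals $g_1/(1+g_1^2)$.

### 3.3 Necessity of the Distortion

From here on, we work in the band model with bounded populations. We first ask whether a better choice of statistics could make (1) exact as it stands. Let a vector $e$ and a matrix $Q$ be arbitrary measurable functions of the image, with finite variance for at least one common scene. Suppose that

$$\mathrm E[e]=\mathrm E[Q]\,g\tag{14}$$

for all bounded populations and all $g$ in some non-empty open set.

Consider the *ring* of a scene $I_0$ of finite flux and compact support, that is, the population $\mathrm e^{tB_0}I_0$ with uniformly distributed $t$. Both sides of (14) are real analytic in $g$ on the whole plane (Appendix A). The relation therefore continues to hold for $|g|>1$.

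We can now use the degeneracy between $g$ and $g'=g/|g|^2$ (Schneider & Seitz 1995). Fix $0<|g|<1$ and put $\Gamma=g_1B_1+g_2B_2$. Since $\Gamma^2=|g|^2$ and $\Gamma\mathrm e^{tB_0}=\mathrm e^{-tB_0}\Gamma$,

$$A_{g'}\,\mathrm e^{-tB_0}\,\Gamma=A_g\,\mathrm e^{tB_0}.$$

The ring of $\Gamma I_0$ at shear $g'$ thus produces the same data as the ring of $I_0$ at shear $g$. Applying (14) to both gives $\mathrm E[e]=\mathrm E[Q]g=\mathrm E[Q]g/|g|^2$, and so $\mathrm E[e]=0$. This extends to $g=0$ by continuity, and to every bounded population by mixing rings.

**Theorem 2.** *A relation of the form (14) forces $\mathrm E[e]=0$ for every shear and every bounded population.*

No such calibration in $g$ can therefore be both exact and informative. Taking $Q=1$ also shows that the infinite variance found by Tessore & Bridle (2018) is unavoidable for an unbiased estimator of $g$, even when the whole image is used.

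### 3.4 Generic Form of an Unbiased Estimating Equation

Fix the distortion $\delta$ and a bounded population $G$, and let $\mathsf P$ be the resulting distribution of one image. An *unbiased estimating function* is any $T\in L^2(\mathsf P)$ whose mean vanishes at this distortion for *every* bounded population. These functions form a closed subspace $\mathcal U$. By Theorem 1, it contains

$$\psi_\Phi(\delta)=\mathcal R_0\Phi-\delta_1\mathcal R_2\Phi+\delta_2\mathcal R_1\Phi.\tag{15}$$

To describe all of $\mathcal U$, we use the Wick products. They are defined by $H(\,)=1$ and

$$H(f,f_1,\dots,f_p)=D(f)\,H(f_1,\dots,f_p)-\sum_jC(f,f_j)\,H(f_1,\dots,\check f_j,\dots,f_p),\tag{16}$$

where the marked filter is omitted. They satisfy $\mathrm E[H(f_1,\dots,f_p)\mid I]=\prod_j\langle f_j,I\rangle$. Whenever all $f_j$ and $f_j\circ\rho_t$ are filters, the *rotation contrast*

$$H(f_1\circ\rho_t,\dots,f_p\circ\rho_t)-H(f_1,\dots,f_p)\tag{17}$$

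is therefore in $\mathcal U$. In Appendix B, we prove the converse.

**Theorem 3.** *The rotation contrasts span a dense subspace of $\mathcal U$. If $\Omega$ is invariant under all $\rho_t^{\mathrm T}$, then so do the functions (15) with $\Phi$ a Wick product.*

The invariance holds at every shear for an unsampled image whose transfer function has no zeros. In that case, the linear relations (11) contain all unbiased information about the shear. For a finite band, they contain all such information in its largest invariant part, and the contrasts recover the remainder.

### 3.5 Cramér–Rao Lower Bound

Let $S\in L^2(\mathsf P)^2$ be the score for $\delta$ at fixed $G$, and let $S_*$ be its componentwise orthogonal projection onto $\mathcal U$. We define

$$\mathcal I_*=\mathrm E[S_*S_*^{\mathrm T}].\tag{18}$$

Differentiating the identity $\mathrm E_{\delta,G}[\psi(\delta)]=0$ for the functions (15) or (17) gives

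$$-\mathrm E[\partial_\delta\psi]=\mathrm E[\psi S^{\mathrm T}]=\mathrm E[\psi S_*^{\mathrm T}].\tag{19}$$

By the rank argument of Section 3.1, $\mathcal I_*$ is therefore invertible for every non-trivial population.

Now perturb the distortion to $\delta+\varepsilon v$ and the population to $(1-\varepsilon b)G+\varepsilon bG'$, where $\varepsilon\downarrow0$, $b\ge0$ and $G'$ is bounded. Let $q$ and $q'$ be the densities of the data under $G$ and $G'$ at distortion $\delta$. Appendix A shows that this path is differentiable in quadratic mean, with score

$$v\cdot S+b\,(q'/q-1).\tag{20}$$

These scores form a convex cone. The orthogonal complement of the constants and the functions $q'/q-1$ is exactly $\mathcal U$, so $S_*$ is the efficient score. This is the usual structure of a model that is linear in its nuisance parameter (Bickel 1982).

An estimator $\hat\delta$ from $n$ independent images is *regular* if the limiting distribution of its error, scaled by $\sqrt n$, is unchanged along these paths with $\varepsilon=n^{-1/2}$. The convolution theorem (van der Vaart 1998, Theorem 25.20 and Lemma 25.25) states that this limit is then the convolution of $\mathcal N(0,\mathcal I_*^{-1})$ with another distribution. Hence $\mathcal I_*^{-1}$ is the lower bound for every regular method when the population is unknown.

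## 4 The Efficient Shear Estimator

### 4.1 Derivation of the Efficient Estimator

The efficient score depends on the unknown population. However, Theorem 3 approximates it by combinations of known functions, and the coefficients can be learned from the data. For this we use the regularised method of moments of Carrasco & Florens (2000).

Choose a countable set of filters whose transforms approximate that of any filter in $C^\infty$, with supports in any prescribed neighbourhood of its support. From these filters, form a sequence $\psi_1(\delta),\psi_2(\delta),\dots$ consisting of

- (a) the functions (15) for all their Wick products, and
- (b) the contrasts (17) for all rational $t$, multiplied by smooth bump functions of $\delta$.

In (b), we take one bump for each closed rational disc inside $|\delta|<1$ on which the contrast is defined. Being defined is an open condition on $(t,\delta)$. Moreover, (15) and (17) depend continuously on the filters and on $t$, as elements of $L^2(\mathsf P)$. By Theorem 3, the sequence therefore spans a dense subspace of $\mathcal U$ for every $\delta$ and $G$.

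Each $\psi_i$ is a polynomial in Gaussian variables that depend smoothly on $\delta$. The means of these variables and of their derivatives are bounded by constant multiples of the flux. By the Sobolev inequality, the $C^2$ norm of $\psi_i$ on $|\delta|\le1$ has finite moments, uniformly over scenes of bounded flux. We rescale $\psi_i$ so that the fourth moment of this norm is at most $16^{-i}$ for all scenes of flux at most $i$. For every bounded population, $\psi=(\psi_i)$ is then an $\ell^2$-valued function whose $C^2$ norm has a finite fourth moment.

Let a bar denote the average over $n$ independent images. A first estimate $\tilde\delta$ is obtained by minimising $\sum\bar\psi_i(\delta)^2$ over $|\delta|\le1$, with the sum restricted to type (a). This is a linear least-squares problem of rank two, so $\tilde\delta-\delta=O_p(n^{-1/2})$. We then compute

$$\hat M=-\partial_\delta\bar\psi(\tilde\delta),\qquad \hat\Sigma=\overline{\psi\psi^{\mathrm T}}(\tilde\delta),\qquad \hat K=(\hat\Sigma+\eta)^{-1}\hat M,$$

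with $\eta=n^{-1/5}$, and define the estimator

$$\hat\delta=\tilde\delta+(\hat K^{\mathrm T}\hat M)^{-1}\hat K^{\mathrm T}\bar\psi(\tilde\delta).\tag{21}$$

We set $\hat\delta=0$ if the matrix is singular or the result leaves the open unit disc. The sequence may be truncated at $i=n$, since the omitted terms are of order $2^{-n}$ in the estimates below. No step uses knowledge of $G$.

### 4.2 Performance of the Efficient Estimator

Let $M$ and $\Sigma$ be the population versions of $\hat M$ and $\hat\Sigma$ at the true $\delta$, and put $K=(\Sigma+\eta)^{-1}M$. By the moment bounds and the accuracy of $\tilde\delta$, the norms of $\bar\psi(\delta)$, $\hat M-M$ and $\hat\Sigma-\Sigma$ are all $O_p(n^{-1/2})$. The resolvent identity then gives

$$\|\hat K-K\|=O_p(n^{-1/2}\eta^{-2})=o_p(1),\qquad \|\hat K\|=O_p(\eta^{-1}).\tag{22}$$

Define the bounded operator $V:\ell^2\to L^2(\mathsf P)$ by $Vc=c\cdot\psi(\delta)$. Then $\Sigma=V^*V$, and $M=V^*S$ by (19). The closure of the range of $V$ is $\mathcal U$. As $\eta\to0$, the spectral theorem therefore yields

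$$K^{\mathrm T}\psi(\delta)=VV^*(VV^*+\eta)^{-1}S\longrightarrow S_*\quad\text{in }L^2(\mathsf P).\tag{23}$$

It follows that $K^{\mathrm T}M=\mathrm E[K^{\mathrm T}\psi\,S^{\mathrm T}]\to\mathcal I_*$. By (22), $\hat K^{\mathrm T}\hat M$ has the same limit in probability.

A Taylor expansion gives $\bar\psi(\tilde\delta)=\bar\psi(\delta)-\hat M(\tilde\delta-\delta)+O_p(n^{-1})$. Inserting this into (21) and using (22),

$$\hat K^{\mathrm T}\hat M\,\sqrt n\,(\hat\delta-\delta)=\sqrt n\,K^{\mathrm T}\bar\psi(\delta)+o_p(1)=\sqrt n\,\bar S_*+o_p(1).$$

The last equality holds because $K^{\mathrm T}\psi-S_*$ has mean zero and, by (23), vanishing variance. The estimator is thus asymptotically linear with the efficient influence function $\mathcal I_*^{-1}S_*$. This implies that it is regular and efficient (van der Vaart 1998, Lemma 25.23).

**Theorem 4.** *In the band model, for every shear and every non-trivial bounded population, the estimator (21) is regular and*

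$$\sqrt n\,(\hat\delta-\delta)\longrightarrow\mathcal N(0,\mathcal I_*^{-1})$$

*in distribution. No regular estimator has a smaller asymptotic variance in any direction.*

The smooth conversion (2) gives an efficient estimator of $g$. For an invariant band, the functions of type (b) can be dropped, and $\hat\delta$ simply solves a weighted sum of the linear relations (11).

Finally, suppose that $\delta=0$ and that $\Omega$ and $N$ are invariant under a rotation by $90^\circ$. This rotation preserves the distribution of the data for every population, but it reverses the shear and hence the sign of $S$. Therefore $S\in\mathcal U$ and $S_*=S$. In this case, the estimator attains the ordinary Cramér–Rao bound for a *known* population, and even a perfect prior would not reduce its asymptotic variance.

## 5 Discussion

The exact relation (11) requires

- (i) that the unlensed scenes are statistically isotropic,
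- (ii) that all light seen by the filters undergoes the same linear lens mapping,
- (iii) that the PSF is known and the filters use unaliased modes, and
- (iv) that the noise is Gaussian, with known covariance independent of the scene.

It therefore covers noise bias, model bias, smooth detection and selection, and blending at a common redshift. It does not cover intrinsic alignments, flexion, blending across redshifts, or the shot noise of the sources. We have also neglected the edges of the image.

The relation holds separately at each position. Suppose that a lens model predicts the distortion $\delta(x;\vartheta)$ for the sources at $x$. Any sum of the functions $\psi_\Phi(\delta(x;\vartheta))$ with fixed weights then has mean zero at the true $\vartheta$. This remains true when the PSF, the noise, the magnification and the population all vary over the field. On the other hand, pooling sources with different shears gives a response-weighted mean of their distortions, with weights that themselves depend on the lensing.

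Theorem 4 further assumes independent, identically distributed images of a bounded population. It is an asymptotic statement. We have not studied how many statistics are needed to come close to the bound in a real survey, which is a question for image simulations. The relation (13), by contrast, uses only the ellipticities and response matrices that current methods already compute.

## 6 Conclusion

We have shown that response calibration needs no expansion in the shear. Isotropy in the source plane gives an exact linear relation between three mean responses of any smooth statistic. Its parameter is the distortion, and no corresponding relation exists for the reduced shear.

The same symmetry generates all unbiased estimating equations with finite variance. Combining them gives an estimator that attains the lower bound on the variance at every shear, without a galaxy prior. Under the stated assumptions, shear measurement can therefore be free of calibration bias and asymptotically optimal at the same time.

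## Appendix A: Likelihood of the Image

Let $\mathcal H$ be the real Hilbert space of functions on $\Omega$ with $\theta(-k)=\theta(k)^*$ and inner product $(\theta,\theta')=\int_\Omega\theta^*\theta'N^{-1}\mathrm dk$. By (8), a scene of finite flux has a signal $\theta_I=\hat I|_\Omega$ in $\mathcal H$, with norm bounded by a constant times the flux.

Let $\mathsf P_0$ be the distribution of the data for a reference scene $\bar I$, with expectation $\mathrm E_0$ and $L^r$ norms $\|\cdot\|_r$. The variables $W(N\hat f)=D(f)-\langle f,\bar I\rangle$ extend to a centred Gaussian process on $\mathcal H$ whose covariance is the inner product. We use four standard facts (Janson 1997).

1. *Cameron–Martin formula.* The data for the signal $\theta_{\bar I}+h$ have density $\ell_h=\exp(W(h)-\|h\|^2/2)$ with respect to $\mathsf P_0$.
2. *Chaos expansion.* Every $T\in L^2(\mathsf P_0)$ is an orthogonal sum $\sum_pT_p$ of components with symmetric kernels $\kappa_p\in\mathcal H^{\otimes p}$. They satisfy $\|T_p\|_2^2=p!\,\|\kappa_p\|^2$ and
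$$\mathrm E_0[T\ell_h]=\sum_p(\kappa_p,h^{\otimes p}).\tag{A1}$$
3. *Hypercontractivity.* For $r\ge2$, $\|T_p\|_r\le(r-1)^{p/2}\|T_p\|_2$.
4. *Mehler's formula.* For $0<\lambda<1$, the map $U_\lambda T=\sum_p\lambda^pT_p$ is a symmetric Markov operator, and $U_\lambda\ell_h=\ell_{\lambda h}$.

Since $\|\kappa_p\|\le\|T\|_2/\sqrt{p!}$, the series (A1) is an entire function on the complexification of $\mathcal H$. For a compactly supported scene $I_0$ and complex $g_1,g_2$, the transform of $A_g\mathrm e^{tB_0}I_0$ is bounded by the flux times $\exp(c\,|\operatorname{Im}g|\,|k|)$, uniformly in $t$. By (8), the signal is holomorphic in a complex neighbourhood of the real $g$-plane. Composing with (A1) and averaging over $t$ proves the analyticity used in Section 3.3, where the reference scene is one with finite variance.

From now on, $\bar I$ is the mean lensed scene at the true $(\delta,G)$. The density of $\mathsf P$ is $q=\int\ell_h\,\mathrm dG$, where $h=\theta_I-\theta_{\bar I}$ is bounded and has mean zero. Jensen's and Minkowski's inequalities give

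$$q\ge\exp\Bigl(-\tfrac12\int\|h\|^2\mathrm dG\Bigr)=c_0>0,\qquad \|q\|_r<\infty\ \text{ for all }r<\infty.\tag{A2}$$

With Hölder's inequality, it follows that

$$\sqrt{c_0}\,\|T\|_2\le\|T\|_{L^2(\mathsf P)}\le c_r\|T\|_r\qquad(r>2).\tag{A3}$$

The density $q'$ of any other bounded population is also in $L^2(\mathsf P_0)$, so $q'/q\in L^2(\mathsf P)$. Hence $\mathcal U$ is well defined and closed.

The map $h\mapsto\ell_h$ is smooth into $L^2(\mathsf P_0)$, with derivatives bounded on bounded sets. By (8), the first two derivatives of the signal with respect to $\delta$ are locally bounded in $\mathcal H$, uniformly over a bounded population. The densities $q_\varepsilon$ along the paths of Section 3.5 are therefore differentiable in $L^2(\mathsf P_0)$, which also justifies (19).

By (A2), $z=q_\varepsilon/q-1$ is then differentiable in $L^2(\mathsf P)$, with derivative (20). Differentiability in quadratic mean follows from $|\sqrt{1+z}-1-z/2|\le\min(|z|,z^2)$ and dominated convergence.

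## Appendix B: Completeness of the Estimating Equations

Let $\mathcal C$ be the closed span of the contrasts in $L^2(\mathsf P)$, and let $T\in\mathcal U$. By (A3), $T$ has a chaos expansion about $\bar I$. We show that each component lies in $\mathcal C$, and then that the expansion can be summed in $L^2(\mathsf P)$. Below, $\rho_t^{\mathrm T}$ acts on every entry of $k=(k_1,\dots,k_p)$, and it preserves volume.

**Rotational averages of the kernels.** The mean scene is invariant under $\rho_t$. For any finite, compactly supported scene $I$ and any $a\ge0$, the scenes $\bar I+a\rho_tI$ therefore form a lensed ring. The mean of $T$ over this ring vanishes. Comparing powers of $a$ in (A1) gives $T_0=0$ and

$$\int_0^{2\pi}\bigl(\kappa_p,\theta_{\rho_tI}^{\otimes p}\bigr)\,\mathrm dt=0.\tag{B1}$$

Put $\omega(k)=\kappa_p(k)^*/\prod_jN(k_j)$ on $\Omega^p$, and $\omega=0$ elsewhere. This function is integrable, by (8) and the Cauchy–Schwarz inequality.

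Let $I$ consist of point masses $a_j\ge0$ at arbitrary positions $y_1,\dots,y_p$, and extract the coefficient of $a_1\cdots a_p$ in (B1). Since $\omega$ is symmetric, the result says that the Fourier transform of its rotational average vanishes at $(y_1,\dots,y_p)$. Hence

$$\int_0^{2\pi}\omega(\rho_t^{\mathrm T}k)\,\mathrm dt=0\quad\text{for almost every }k.\tag{B2}$$

**Approximation of each component.** In (17), replace every $D(f)$ by $D(f)-\langle f,\bar I\rangle$. The resulting centred contrast belongs to the $p$th chaos. It also belongs to $\mathcal C$: since $\langle f\circ\rho_t,\bar I\rangle=\langle f,\bar I\rangle$, it expands into a linear combination of the contrasts of subsets of the filters.

Let a symmetric $m\in\mathcal H^{\otimes p}$ be orthogonal to the kernels of all centred contrasts of order $p$. After a change of variables, this means

$$\int\bigl[m(\rho_t^{\mathrm T}k)-m(k)\bigr]\prod_j\hat f_j(k_j)^*\,\mathrm dk=0$$

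for all filters with transforms supported in $\Omega_t=\Omega\cap\rho_{-t}^{\mathrm T}\Omega$. As $\Omega_t$ is symmetric, the complex span of these transforms is $C_c^\infty(\Omega_t)$. Therefore $m(\rho_t^{\mathrm T}k)=m(k)$ almost everywhere on $\Omega_t^p$, for each $t$.

By Fubini's theorem, for almost every $k\in\Omega^p$, the function $m$ equals $m(k)$ almost everywhere on the part of the orbit of $k$ that lies in $\Omega^p$. This part has positive length because $\Omega$ is open. Extend the common value to each such orbit, and use zero on all other orbits. This gives an invariant function $\tilde m$ that equals $m$ almost everywhere on $\Omega^p$.

The product $\omega\tilde m$ is integrable by the Cauchy–Schwarz inequality. Hence, by (B2),

$$(\kappa_p,m)=\int\omega\,\tilde m\,\mathrm dk=\int\tilde m(k)\int_0^{2\pi}\omega(\rho_t^{\mathrm T}k)\,\frac{\mathrm dt}{2\pi}\,\mathrm dk=0.$$

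Thus $T_p$ is a limit in $L^2(\mathsf P_0)$ of linear combinations of centred contrasts of order $p$. By hypercontractivity and (A3), the limit also holds in $L^2(\mathsf P)$. Consequently $T_p\in\mathcal C$.

**Summation.** The series $\sum T_p$ need not converge in the stronger norm of $L^2(\mathsf P)$, so we damp it. For $0<\lambda<1$, choose $r>2$ with $\lambda\sqrt{r-1}<1$. Hypercontractivity shows that $\sum\lambda^pT_p$ converges in $L^r(\mathsf P_0)$. By (A3), $U_\lambda T\in\mathcal C$.

It remains to let $\lambda\to1$. Since the signals $h$ are bounded,

$$\ell_{\lambda h}=\ell_h^\lambda\,\mathrm e^{\lambda(1-\lambda)\|h\|^2/2}\le c\,(1+\ell_h).$$

Averaging over the population and using (A2) gives $U_\lambda q\le c\,(1+q)\le c'q$, with $c'$ independent of $\lambda$. For every $F\in L^2(\mathsf P)$, Jensen's inequality and the symmetry of $U_\lambda$ then yield

$$\mathrm E_0[q\,(U_\lambda F)^2]\le\mathrm E_0[q\,U_\lambda(F^2)]=\mathrm E_0[F^2\,U_\lambda q]\le c'\,\mathrm E_0[qF^2].$$

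The operators $U_\lambda$ are therefore uniformly bounded on $L^2(\mathsf P)$. For bounded $F$, the functions $U_\lambda F$ are uniformly bounded and converge to $F$ in $L^2(\mathsf P_0)$, and hence in $L^2(\mathsf P)$. Bounded functions are dense, so $U_\lambda T\to T$ in $L^2(\mathsf P)$. This proves $\mathcal C=\mathcal U$.

**Invariant bands.** If $\Omega$ is invariant, then $f\circ\rho_s$ is a filter for every $s$. Put $\Phi_s=H(f_1\circ\rho_s,\dots,f_p\circ\rho_s)$. The derivative of $f\circ\rho_s$ with respect to $s$ is $L_{B_g}(f\circ\rho_s)$. Moreover, differentiating a Wick product with respect to one of its variables removes the corresponding filter. Comparing the recursion (16) with the definition (9) therefore gives $\partial_s\Phi_s=\mathcal R_{B_g}\Phi_s$. By (5),

$$\Phi_t-\Phi_0=\frac{1+|g|^2}{1-|g|^2}\int_0^t\psi_{\Phi_s}(\delta)\,\mathrm ds.$$

The integrand is continuous in $L^2(\mathsf P)$. Every contrast is thus in the closed span of the functions (15) with $\Phi$ a Wick product, which completes the proof of Theorem 3.
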